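\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sepset}{sepset}
\DeclareMathOperator{\tr}{tr}
\newcommand{\stararrow}{\mathrel{{*}\!{\rightarrow}}}
\newcommand{\arrowstar}{\mathrel{{\leftarrow}\!{*}}}
\newcommand{\circarrow}{\mathrel{{\circ}\!{\rightarrow}}}
\newcommand{\circstar}{\mathrel{{\circ}\!{-}\!{*}}}
\newcommand{\starcirc}{\mathrel{{*}\!{-}\!{\circ}}}
\newcommand{\circcirc}{\mathrel{{\circ}\!{-}\!{\circ}}}
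\newcommand{\tailcirc}{\mathrel{{-}\!{\circ}}}
\newcommand{\tailstar}{\mathrel{{-}\!{*}}}
\newcommand{\tailtail}{\mathrel{{-}\!\!{-}}}

\title{Short proofs of the soundness and the sparse Gaussian\\
consistency of the RFCI algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RFCI algorithm of Colombo, Maathuis, Kalisch and Richardson infers
ancestral relations in a directed acyclic graph (DAG) with any number of
latent and selection variables. Their main theorem says that, under
faithfulness and with a conditional independence oracle, the output is
correct. We give a short, self-contained proof. It treats $d$-separation as
ordinary disconnection in a pruned DAG. The rules for unshielded triples and
discriminating paths then follow from inclusions between subgraphs, and the
six tail rules follow together from a topological ordering. We also give a
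short proof of their consistency theorem for sparse high-dimensional Gaussian
models whose nonzero partial correlations are not too small. This proof has
explicit constants and does not need the partial correlations to be bounded
away from $\pm1$.
\end{abstract}

\section{Introduction}

We study why the Really Fast Causal Inference (RFCI) algorithm of Colombo et
al.~\cite{CMKR} is correct. Section~\ref{sec:background} recalls what the
algorithm guarantees, and Section~\ref{sec:earlier} reviews the arguments
that have been used for such guarantees. Section~\ref{sec:new} explains how we
simplify them.

\subsection{Learning with latent and selection variables}
\label{sec:background}

Suppose that a distribution is faithful to a DAG, that some variables are
hidden, and that others are conditioned on by the sampling mechanism.
Conditional independence among the remaining variables still reveals some of
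their ancestral relations. The FCI algorithm \cite{SGS,SMR} records these as
tails and arrowheads on the edges of a graph, and with the ten orientation
rules of Zhang~\cite{Zhang} it finds every identifiable mark. Before its final
orientation phase, FCI deletes the edge between every pair of variables that
can be separated. This search is expensive.

RFCI shortens the search and makes a few local tests when it orients edges.
The main result about it is soundness: with a perfect oracle, every tail,
arrowhead and missing edge is correct, and every remaining edge has a
specified weaker meaning \cite[Theorem~3.2]{CMKR}. Its statistical companion
says that, in sparse Gaussian models with suitably bounded partial
correlations, the sample version returns the oracle output with probability
tending to one \cite[Theorem~4.1]{CMKR}.

\subsection{Earlier arguments}\label{sec:earlier}

Since RFCI may keep edges that FCI deletes, its soundness is not a special
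case of that of FCI. In \cite{CMKR} it rests on two separate lemmas, one for
unshielded triples and one for discriminating paths, which are combined with
Zhang's other nine rules. Gerhardus and Runge~\cite{GR} generalized both
lemmas in a setting without selection variables. The customary technique for
statements of this kind is to join $d$-connecting or inducing paths end to end
and to analyze each junction; see \cite{SMR}.

The work closest to ours is that of Claassen and Heskes~\cite{CH}. They derive
the FCI rules, in several groups, from transitivity, acyclicity and three
rules about minimal independences and dependences. We share their view that
edge marks should be checked directly against ancestry in the DAG. More
recently, Wang and Zhou \cite[Lemma~22]{WZ} showed that Zhang's six tail rules
are instances of one rule for adding background knowledge.

High-dimensional consistency results follow a scheme of Kalisch and
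B\"uhlmann~\cite{KB}: bound the error probability of one test, and sum over
the tests. For the first task, they use Hotelling's analysis of the density of
a sample correlation, followed by a Taylor expansion of Fisher's transform.
Both steps use a bound $|\rho|\le M<1$.

\subsection{New contributions}\label{sec:new}

We prove soundness in full generality, selection variables and all ten rules
included (Theorem~\ref{thm:sound}). We start from a textbook description of
$d$-separation \cite{Darwiche}: discard the nonancestors, delete the edges out
of the conditioning set, and look at connected components. Conditioned
vertices stay in this pruned graph. A discriminating path that lies in its
vertex set must therefore pass from one component to another, and an
inclusion of subgraphs shows where it does so (Lemma~\ref{lem:cut}). This
gives both cases of the discriminating path rule at once, without induction
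along the path, inducing paths or ancestral graphs. The same lemma covers
unshielded triples. A three-line observation (Lemma~\ref{lem:sink}) then
handles all six tail rules.

For consistency (Theorem~\ref{thm:cons}), we keep the scheme of \cite{KB} but
replace its analytic part by a comparison of two $2\times2$ quadratic forms
(Lemma~\ref{lem:z}). The resulting bound does not depend on the true
correlation. So the constant $M$ is no longer needed, while the other
assumptions of \cite{CMKR} are retained.

All proofs are in the Appendix. The only outside result they use is the
Wishart law of Gaussian regression residuals.

\section{Preliminaries}

Section~\ref{sec:graphs} fixes the graphical vocabulary, and
Section~\ref{sec:sep} links it to conditional independence.

\subsection{Graphical definitions}\label{sec:graphs}

Graphs are finite and simple. Each end of an edge carries a \emph{mark}, which
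is a tail, an arrowhead or a circle; a star stands for any of the three. We
write $\adj(\C,a)$ for the set of vertices adjacent to $a$ in a graph $\C$.
Paths have distinct vertices. Paths and connected components ignore marks,
unless we say that a path is directed. An inner vertex of a path is a
\emph{collider} if both of its marks on the path are arrowheads, and a
\emph{noncollider} in every other case.

A path $\langle a,c,b\rangle$ with $a$ and $b$ nonadjacent is an
\emph{unshielded triple}. A path $\langle v_0,\dots,v_k\rangle$ is
\emph{uncovered} if all its consecutive triples are unshielded. It is
\emph{potentially directed} if no edge $v_hv_{h+1}$ has an arrowhead at $v_h$
or a tail at $v_{h+1}$. A path $\langle a,\dots,w,c,b\rangle$ with at least
four vertices is \emph{discriminating} if $a$ and $b$ are nonadjacent and each
vertex $v$ strictly between $a$ and $c$ is a collider on the path and has an
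edge $v\to b$.

Throughout, $\G$ is a DAG whose vertex set $V$ is partitioned into observed
variables $X$, latent variables $L$ and selection variables $S$. A vertex is
an \emph{ancestor} of a set if it belongs to the set or has a directed path in
$\G$ to it. For $U\subseteq V$, put
\[
 \An(U)=\{v\in V: v\text{ is an ancestor of }U\cup S\},
\]
and abbreviate $\An(\{a,b\})$ to $\An(a,b)$. Note that $S$ is built into this
notation. We use without comment that $\An(U\cup T)=\An(U)\cup\An(T)$, and
that $U\subseteq\An(T)$ implies $\An(U)\subseteq\An(T)$.

\subsection{Separation and pruned graphs}\label{sec:sep}

A path in $\G$ is \emph{$d$-connecting} given $Z$ if its noncolliders are
outside $Z$ and its colliders are ancestors of $Z$. Let $a,b\in X$ be distinct
and let $Y\subseteq X\setminus\{a,b\}$. We say that $Y$ \emph{separates} $a$
and $b$ if no path between them is $d$-connecting given $Y\cup S$. Such a set
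is \emph{minimal} if no proper subset of it separates $a$ and $b$. When the
distribution of $V$ is faithful to $\G$, the set $Y$ separates $a$ and $b$
exactly when they are conditionally independent given $Y\cup S$.

\begin{definition}
The \emph{pruned graph} $\HH(a,b\mid Y)$ is obtained from the subgraph of $\G$
induced by $\An(\{a,b\}\cup Y)$ by deleting all edges $x\to y$ with
$x\in Y\cup S$.
\end{definition}

The following criterion can be found in Darwiche \cite[Chapter~4]{Darwiche}.
We include a proof for completeness.

\begin{lemma}\label{lem:prune}
The set $Y$ separates $a$ and $b$ if and only if they lie in different
components of $\HH(a,b\mid Y)$.
\end{lemma}

\section{Oracle version of the algorithm}

In this section a \emph{test} asks an oracle whether a set separates two
vertices. Under faithfulness, this is the conditional independence oracle of
\cite{CMKR}, and the following is their Definition~3.2.

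\begin{definition}\label{def:pag}
A graph $\C$ on $X$ is an \emph{RFCI-PAG} (partial ancestral graph) of $\G$ if
the following hold for all distinct $a,b\in X$.
\begin{itemize}
\item[(i)] If $a$ and $b$ are nonadjacent, some set separates them.
\item[(ii$'$)] If they are adjacent, no subset of $\adj(\C,a)\setminus\{b\}$
and no subset of $\adj(\C,b)\setminus\{a\}$ separates them.
\item[(iii)] If an edge $ab$ has an arrowhead at $a$, then $a\notin\An(b)$.
\item[(iv)] If an edge $ab$ has a tail at $a$, then $a\in\An(b)$.
\end{itemize}
An arrowhead or tail that satisfies (iii) or (iv) is called \emph{correct}.
\end{definition}

We describe the algorithm in Section~\ref{sec:algo}, state the soundness
theorem and its two lemmas in Section~\ref{sec:sound}, and illustrate the
first lemma in Section~\ref{sec:example}.

\subsection{The RFCI algorithm}\label{sec:algo}

Our description follows \cite[Sections~3.1 and~3.2]{CMKR}. The algorithm
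maintains a graph $\C$, and a set $\sepset(a,b)=\sepset(b,a)$ for each deleted
edge $ab$. We leave open the order in which pairs, sets, triples and rules are
considered. We also allow any discriminating path, where \cite{CMKR} takes a
shortest one.

\begin{algo}[RFCI]\label{algo}
Start from the complete graph on $X$ with all marks circles.
\begin{description}
\item[Step 1.] For each level $\ell=0,1,\dots,|X|-2$, go through the ordered
pairs $(a,b)$ that are still adjacent. Test the $\ell$-element subsets of the
current set $\adj(\C,a)\setminus\{b\}$, if there are any. As soon as one
separates $a$ and $b$, store it as $\sepset(a,b)$, delete the edge and pass to
the next pair. Call the final graph $\C_1$.

\item[Step 2.] While some unshielded triple $\langle a,c,b\rangle$ has not
been examined, examine it as follows. Test whether
$\sepset(a,b)\setminus\{c\}$ separates $a$ and $c$, and whether it separates
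$c$ and $b$. For each positive answer, delete the edge concerned and store a
minimal separating subset of the tested set. When no unexamined triple is
left, orient $a\stararrow c\arrowstar b$ for each triple just examined that
still has both edges and has $c\notin\sepset(a,b)$.

\item[Step 3.] Apply the rules in Table~\ref{tab:rules} and the following rule
until none changes $\C$.

(R4) Let $\langle a,\dots,w,c,b\rangle$ be a discriminating path with
$c\circstar b$, and let $Y=\sepset(a,b)$. Test whether some two consecutive
vertices of the path are separated by some subset of $Y$. If so, delete one or
more such edges, store a minimal separating subset of $Y$ for each, and run
Step~2. If not, orient $c\to b$ when $c\in Y$, and
$w\leftrightarrow c\leftrightarrow b$ when $c\notin Y$.
\end{description}
\end{algo}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lp{0.64\textwidth}l}
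\hline
Rule & Hypothesis & Orientation\\
\hline
(R1) & $u\stararrow a\circstar b$, with $u,b$ nonadjacent & $a\to b$\\
(R2) & $a\starcirc b$, and $a\to u\stararrow b$ or $a\stararrow u\to b$
     & $a\stararrow b$\\
(R3) & $a\starcirc b$, \ $u\stararrow b\arrowstar v$ and
       $u\starcirc a\circstar v$, with $u,v$ nonadjacent & $a\stararrow b$\\
(R5) & a cycle of $\circcirc$ edges, all of whose consecutive triples are
       unshielded & all its marks tails\\
(R6) & $u\tailtail a\circstar b$ & $a\tailstar b$\\
(R7) & $u\tailcirc a\circstar b$, with $u,b$ nonadjacent & $a\tailstar b$\\
(R8) & $a\circarrow b$, and $a\to u\to b$ or $a\tailcirc u\to b$ & $a\to b$\\
(R9) & $a\circarrow b$, and an uncovered potentially directed path
       $\langle a,u,\dots,b\rangle$ with $u,b$ distinct and nonadjacent
     & $a\to b$\\
(R10) & $a\circarrow b$, \ $u\to b\leftarrow v$, and uncovered potentially
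       directed paths from $a$ to $u$ and from $a$ to $v$ whose second
       vertices are distinct and nonadjacent & $a\to b$\\
\hline
\end{tabular}
\caption{The rules of Zhang~\cite{Zhang} that RFCI uses unchanged.}
\label{tab:rules}
\end{table}

\subsection{Soundness of RFCI}\label{sec:sound}

The first lemma contains everything that we need to know about separation.

\begin{lemma}[Separation lemma]\label{lem:cut}
Let $Y$ separate $a$ and $b$, and put $A=\An(\{a,b\}\cup Y)$.
\begin{itemize}
\item[\textup{(a)}] If $Y$ is minimal, then $Y\subseteq\An(a,b)$.
\item[\textup{(b)}] If $c\in X\cap A$ and $c\notin Y\cup\{a,b\}$, then $Y$
separates $a$ and $c$, or it separates $c$ and $b$.
\item[\textup{(c)}] Let $a=v_0,v_1,\dots,v_k=b$ be distinct vertices of
$X\cap A$, no two consecutive ones of which are separated by a subset of $Y$.
Then $v_h\in Y\cap\An(v_{h-1},v_{h+1})$ for some $0<h<k$.
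\end{itemize}
\end{lemma}

Part (a) is well known \cite{SMR,TPP}, and our proof of it parallels the moral
graph argument of \cite{TPP}. Parts (a) and (b) give the unshielded triple
rule \cite[Lemma~3.1]{CMKR}. Part (c) extends the ``inferred blocking node''
lemma \cite[Lemma~4]{CH}, which assumes that $Y$ is minimal and contains all
inner vertices of the sequence. Here membership in $Y$ is a conclusion. This
is why one statement covers both cases of (R4).

The second lemma uses only acyclicity.

\begin{lemma}[Sink lemma]\label{lem:sink}
Let $T\subseteq U\subseteq V$. If $x\in\An(U\setminus\{x\})$ for every
$x\in U\setminus T$, then $U\subseteq\An(T)$.
\end{lemma}

Together they yield Theorem~3.2 of \cite{CMKR}.

\begin{theorem}\label{thm:sound}
Suppose that all tests are answered according to separation in $\G$. In
particular, this holds if the distribution of $V$ is faithful to $\G$ and the
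oracle reports conditional independence given the tested set and $S$. Then
Algorithm~\ref{algo} terminates, and its output is an RFCI-PAG of $\G$.
\end{theorem}

\subsection{An example}\label{sec:example}

\begin{example}
Let $\G$ consist of $a\to w\leftarrow l\to c\to b$ and $w\to b$, with $l$
latent and $S=\varnothing$. For $Y=\{w,c\}$, the graph $\HH(a,b\mid Y)$ has
the components $\{a,w,l,c\}$ and $\{b\}$. No two consecutive vertices of the
sequence $a,w,c,b$ can be separated, and yet the sequence changes component.
It does so by leaving the conditioned vertex $c$ for a descendant, as
Lemma~\ref{lem:cut}(c) predicts. This is the case $c\to b$ of (R4).

Now replace $c\to b$ by $c\leftarrow l'\to b$, with $l'$ latent. The
separating set becomes $\{w\}$, and $c$ is not a vertex of the pruned graph at
all. This is the case $w\leftrightarrow c\leftrightarrow b$.
\end{example}

\section{Consistency of RFCI in sparse Gaussian models}

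We now let $\G=\G_n$ and $p_n=|X|$ depend on the sample size $n$. The data are
$n$ independent copies of a vector $W=(W_a)_{a\in X}$ that has the
distribution of the observed variables after selection. The sets $L$ and $S$
may be of any size. Section~\ref{sec:sample} specifies the tests, and
Section~\ref{sec:cons} gives the result.

\subsection{Sample version of RFCI}\label{sec:sample}

Let $\rho_{ab|Y}$ be the partial correlation of $W_a$ and $W_b$ given $W_Y$,
and let $\hat\rho_{ab|Y}$ be the sample partial correlation. With Fisher's
transform $g=\tanh^{-1}$, put $z_{ab|Y}=g(\rho_{ab|Y})$ and
$\hat z_{ab|Y}=g(\hat\rho_{ab|Y})$. For $n>|Y|+3$, the sample version at level
$\alpha$ declares that $Y$ separates $a$ and $b$ if and only if
\begin{equation}\label{eq:test}
 |\hat z_{ab|Y}|\le\Phi^{-1}(1-\alpha/2)\,(n-|Y|-3)^{-1/2},
\end{equation}
where $\Phi$ is the standard normal distribution function. Even the oracle
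output can depend on the choices left open in Algorithm~\ref{algo}. It is
therefore understood that both versions make these choices by the same
deterministic convention.

\begin{lemma}\label{lem:z}
Let $(W_a,W_b,W_Y)$ be Gaussian with nonsingular covariance matrix, and let
$n>|Y|+3$. Then, for all $t\ge0$,
\[
 \Prob\Bigl[\,\bigl||\hat z_{ab|Y}|-|z_{ab|Y}|\bigr|\ge t\Bigr]
 \le(\cosh t)^{-(n-|Y|-2)}.
\]
\end{lemma}

The proof bounds the deviation by a function of Mauchly's sphericity statistic
\cite{Mauchly}, whose null distribution in two dimensions is classical. For
geometric interpretations of Fisher's transform, see Bond and
Richardson~\cite{BR}.

\subsection{Consistency}\label{sec:cons}

Our assumptions are as follows.
\begin{itemize}
\item[(A1)] $W_a$ and $W_b$ are conditionally independent given $W_Y$ if and
only if $Y$ separates $a$ and $b$ in $\G_n$.
\item[(A2)] $p_n=O(n^\gamma)$ for some $0\le\gamma<\infty$.
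\item[(A3)] The maximum degree $q_n$ of the oracle graph $\C_1$ is
$O(n^{1-\beta})$ for some $0<\beta\le1$.
\item[(A4)] $W$ is Gaussian.
\item[(A5)] Each $\rho_{ab|Y}$ with $|Y|\le q_n$ is either zero or satisfies
$c_n\le|\rho_{ab|Y}|<1$. Here $0<c_n\le1$ and $c_n^{-1}=O(n^d)$ for some
$0\le d<\beta/2$.
\end{itemize}
In \cite{CMKR}, (A1) is phrased as faithfulness to the maximal ancestral graph
of $\G_n$, which encodes exactly these separations \cite[Theorem~4.18]{RS}.
The condition $c_n\le1$ is no restriction. Thus these are the assumptions of
\cite[Theorem~4.1]{CMKR}, except that the uniform bound
$|\rho_{ab|Y}|\le M<1$ has been weakened to $|\rho_{ab|Y}|<1$.

The degree $q_n$ is relevant for the following reason.

\begin{lemma}\label{lem:size}
Every set tested by the oracle version has at most $q_n$ elements.
\end{lemma}

\begin{theorem}\label{thm:cons}
Assume \textup{(A1)--(A5)}, and put $\alpha_n=2(1-\Phi(n^{1/2}c_n/2))$. Let
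$\C'_n$ be the oracle output, which is an RFCI-PAG of $\G_n$, and let
$\hat\C_n$ be the sample output at level $\alpha_n$. Whenever $n\ge2q_n+6$,
\begin{equation}\label{eq:finite}
 \Prob[\hat\C_n=\C'_n]\ge1-p_n^{\,q_n+2}\exp(-nc_n^2/128).
\end{equation}
Moreover, $\alpha_n\to0$, and there is a constant $C>0$ such that
\[
 \Prob[\hat\C_n=\C'_n]\ge1-O\bigl(\exp(-Cn^{1-2d})\bigr)\to1 .
\]
\end{theorem}

As in \cite{KB,CMKR}, the level $\alpha_n$ depends on the unknown bound $c_n$.

\section{Discussion}

Under faithfulness, the soundness of RFCI comes down to two inclusions between
pruned graphs and to acyclicity. The proof that the marks are correct uses
only one property of Step~1, namely that it stores a minimal separating set
for each deleted edge. Any other initial search with this property would
therefore also lead to correct marks. The particular search in Step~1 matters
only for condition (ii$'$) and for Lemma~\ref{lem:size}.

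Similarly, the proof of \eqref{eq:finite} uses only that the algorithm is
deterministic, sees the data through the tests \eqref{eq:test}, and tests sets
of size at most $q_n$ when given correct answers. We have not treated the
results of \cite{CMKR} on variants of FCI or on the agreement of FCI and RFCI,
nor the question of whether the marks found by RFCI are maximally informative.

\appendix
\section{Proofs}

\subsection{Proofs for Sections 2 and 3}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Write $Z=Y\cup S$ and $\HH=\HH(a,b\mid Y)$. On a path between $a$ and $b$ that
is $d$-connecting given $Z$, every vertex is an ancestor of an endpoint or of
a collider, and so is a vertex of $\HH$. Every edge points out of an endpoint
or a noncollider, and these are outside $Z$. So the path lies in $\HH$.

Conversely, let $\pi$ be a path between $a$ and $b$ in $\HH$ with the fewest
colliders. Its noncolliders have outgoing edges in $\HH$, so they are outside
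$Z$. Suppose that a collider $c$ is not an ancestor of $Z$. Then there is a
directed path $\delta$ from $c$ to an endpoint, say $b$. It avoids $Z$, so it
lies in $\HH$. Follow $\pi$ from $a$ until it first meets $\delta$, and then
follow $\delta$ to $b$. All colliders of this new path are colliders of $\pi$
that come strictly before $c$, contrary to the choice of $\pi$. Hence $\pi$ is
$d$-connecting.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
We use Lemma~\ref{lem:prune} throughout. The graph $\HH=\HH(a,b\mid Y)$ has
vertex set $A$ and does not connect $a$ to $b$.

In (b), both $\HH(a,c\mid Y)$ and $\HH(c,b\mid Y)$ are subgraphs of $\HH$. The
claim follows because $c$ cannot be connected in $\HH$ to both $a$ and $b$.

For (a) and (c), take distinct $u,v\in X\cap A$ and put
$Y_{uv}=(Y\cap\An(u,v))\setminus\{u,v\}$. We claim that
\begin{equation}\label{eq:incl}
 u\notin Y\cap\An(v)\ \text{ and }\ v\notin Y\cap\An(u)
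 \quad\Longrightarrow\quad \HH(u,v\mid Y_{uv})\subseteq\HH .
\end{equation}
Indeed, $\HH(u,v\mid Y_{uv})$ has vertex set $\An(u,v)\subseteq A$. If one of
its edges $x\to y$ is missing from $\HH$, then $x\in Y\setminus Y_{uv}$. So
$x\in\{u,v\}$, say $x=u$. Now $y\in\An(u,v)$, and $y$ is not an ancestor of
$u$ by acyclicity. Hence $y\in\An(v)$, and so $u\in Y\cap\An(v)$. This proves
\eqref{eq:incl}.

Since $a,b\notin Y$, \eqref{eq:incl} applies to the pair $a,b$. It shows that
$Y\cap\An(a,b)$ separates them, which gives (a). If the conclusion of (c)
fails, then \eqref{eq:incl} applies to every consecutive pair $u,v$ of the
sequence. As $Y_{uv}$ does not separate $u$ and $v$, they are connected in
$\HH$. But then so are $a$ and $b$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sink}]
Otherwise, let $x$ be the last vertex of $U\setminus\An(T)$ in a topological
ordering of $\G$. It is not in $T$ and is not an ancestor of $S$, so it is an
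ancestor of a later vertex of $U$. That vertex is in $\An(T)$, and hence so is
$x$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
\emph{Adjacencies.} Edges are never added. So if $a$ and $b$ are adjacent at
some moment after level $\ell$ of Step~1, then each $\ell$-element subset of
the current set $\adj(\C,a)\setminus\{b\}$ has been tested and does not
separate them. Applied to the output, this gives (ii$'$). Applied just before
a deletion in Step~1, it shows that the stored set is minimal. The sets stored
later are minimal by construction. Thus every deleted edge has a minimal
separating set, and (i) holds.

\medskip
It remains to show that each new mark is correct, assuming that all earlier
marks were correct. Deleting an edge does not affect the correctness of other
marks. A correct mark cannot be replaced by a different correct mark, so
arrowheads and tails persist as long as their edges do.

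\medskip
\emph{Step 2.} A triple $\langle a,c,b\rangle$ is oriented only if
$Y=\sepset(a,b)$ does not contain $c$ and separates $c$ from neither $a$ nor
$b$. By Lemma~\ref{lem:cut}(b), $c\notin\An(a,b)$, so both arrowheads are
correct.

Step~2 is rerun after each round of deletions in (R4). Therefore, whenever a
rule of Step~3 is invoked, every unshielded triple whose middle vertex is
outside the stored set has been oriented as a collider. With
Lemma~\ref{lem:cut}(a), this gives
\begin{equation}\label{eq:triple}
 x\in\An(y,y')\quad\text{if $x$ is a noncollider on an unshielded triple
 $\langle y,x,y'\rangle$ of $\C$.}
\end{equation}

\emph{Rule} (R1). By \eqref{eq:triple}, $a\in\An(u,b)$. Since $a\notin\An(u)$,
we get $a\in\An(b)$. If $b\in\An(a)$, then Lemma~\ref{lem:sink} with
$U=\{a,b\}$ and $T=\varnothing$ gives $a\in\An(\varnothing)\subseteq\An(u)$,
which is false. So $b\notin\An(a)$.

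\medskip
\emph{Rule} (R2). If $b\in\An(a)$, then $b\in\An(u)$ in the first case and
$u\in\An(a)$ in the second. Each contradicts an existing arrowhead.

\medskip
\emph{Rule} (R3). We have $a\in\An(u,v)$ by \eqref{eq:triple}, and
$b\notin\An(u,v)$ by the arrowheads at $b$. So $b\notin\An(a)$.

\medskip
\emph{Rule} (R4). Suppose that the tests find no separation. The vertices
strictly between $a$ and $c$ lie in $\An(b)$. Hence, if $c\in Y$ \emph{or}
$c\in\An(b)$, the whole path lies in $\An(\{a,b\}\cup Y)$ and
Lemma~\ref{lem:cut}(c) applies. The vertex that it provides cannot be a
collider on the path, because arrowheads are correct. So that vertex is $c$,
which means that $c\in Y$ \emph{and} $c\in\An(w,b)=\An(b)$. Thus
\[
 c\in Y\iff c\in\An(b)=\An(w,b),
\]
and the marks at $c$ are correct in both cases of the rule. The arrowhead at
$w$ was already present. The arrowhead at $b$ is correct because $w\in\An(b)$
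and $w\notin\An(c)$ force $b\notin\An(c)$.

\medskip
\emph{Rules} (R5)--(R10). Let $U$ consist of all vertices in the hypothesis of
the rule, including those on its paths or cycle. Let $T=\varnothing$ for (R5),
and $T=\{b\}$ otherwise. Every $x\in U\setminus T$ is of one of two kinds:
\begin{center}
\begin{tabular}{lll}
\hline
Rule & Has a tail on an edge in $U$
     & Is a noncollider on an unshielded triple in $U$\\
\hline
(R5) & & all vertices\\
(R6), (R8) & $a,u$ & \\
(R7) & $u$ & $a$\\
(R9) & & $a$ and the inner vertices of the path\\
(R10) & $u,v$ & $a$ and the inner vertices of both paths\\
\hline
\end{tabular}
\end{center}
The triple for $a$ is $\langle b,a,u\rangle$ in (R7) and (R9), and it is
formed with the two second vertices in (R10). For both kinds,
$x\in\An(U\setminus\{x\})$, by the correctness of the tail or by
\eqref{eq:triple}. Lemma~\ref{lem:sink} gives $U\subseteq\An(T)$, so the new
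tails are correct.

\medskip
This proves (iii) and (iv). Finally, each triple is examined at most once, and
each application of a rule removes an edge or a circle. So the algorithm
terminates.
\end{proof}

\subsection{Proofs for Section 4}

\begin{proof}[Proof of Lemma~\ref{lem:z}]
Let $\Sigma$ be the conditional covariance matrix of $(W_a,W_b)$ given $W_Y$.
Let $\hat\Sigma$ be the $2\times2$ matrix of sums of squares and products of
the residuals from the least squares regression of $(W_a,W_b)$ on $W_Y$ and an
intercept. The correlations of these matrices are $\rho_{ab|Y}$ and
$\hat\rho_{ab|Y}$. It is classical that $\hat\Sigma$ is Wishart with scale
$\Sigma$ and $m=n-|Y|-1$ degrees of freedom
\cite[Sections~4.3 and~7.2]{Anderson}. That is,
$K=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ has a density proportional to
$(\det K)^{(m-3)/2}e^{-\tr K/2}$ on the positive definite matrices. Write
\[
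 K=s\begin{pmatrix}1+x&y\\y&1-x\end{pmatrix},
 \qquad s>0,\qquad R=\sqrt{x^2+y^2}<1 .
\]
The Jacobian is $2s^2$, while $\tr K=2s$ and $\det K=s^2(1-R^2)$. So $(x,y)$
has a density proportional to $(1-R^2)^{(m-3)/2}$ on the unit disk.
Integration in polar coordinates gives
\begin{equation}\label{eq:R}
 \Prob[g(R)\ge t]=(1-\tanh^2t)^{(m-1)/2}=(\cosh t)^{-(m-1)} .
\end{equation}

For $\xi=(\xi_1,\xi_2)^T$, put $\bar\xi=(\xi_1,-\xi_2)^T$. Every positive
definite $2\times2$ matrix $B$ with correlation $\rho$ satisfies
\begin{equation}\label{eq:var}
 e^{2|g(\rho)|}=\frac{1+|\rho|}{1-|\rho|}
 =\max_{\xi\ne0}\frac{\xi^TB\xi}{\bar\xi^TB\bar\xi}.
\end{equation}
Indeed, after rescaling the coordinates so that $B$ has unit diagonal, the
quotient is $(1+\rho\theta)/(1-\rho\theta)$, where
$\theta=2\xi_1\xi_2/(\xi_1^2+\xi_2^2)$ ranges over $[-1,1]$.

The eigenvalues of $K$ are $s(1\pm R)$, so
\[
 s(1-R)\,\xi^T\Sigma\xi\le\xi^T\hat\Sigma\xi\le s(1+R)\,\xi^T\Sigma\xi
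 \qquad\text{for all }\xi .
\]
Hence the quotients in \eqref{eq:var} for $B=\Sigma$ and $B=\hat\Sigma$
differ, in either direction, by a factor of at most $(1+R)/(1-R)=e^{2g(R)}$.
So $\bigl||\hat z_{ab|Y}|-|z_{ab|Y}|\bigr|\le g(R)$, and \eqref{eq:R}
completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
The sizes of the tested sets do not decrease during Step~1. Let the last test
of that step concern $(a,b)$ and $Y\subseteq\adj(\C,a)\setminus\{b\}$. After
it, Step~1 can delete only the edge $ab$. So $Y\subseteq\adj(\C_1,a)$ and
$|Y|\le q_n$. Every set tested or stored in Steps~2 and~3 is a subset of a
previously stored set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
By (A1) and Theorem~\ref{thm:sound}, $\C'_n$ is an RFCI-PAG of $\G_n$. Let
$n\ge2q_n+6$, and fix a test $(a,b,Y)$ with $|Y|\le q_n$. The determinant of
the correlation matrix of $(W_a,W_b,W_Y)$ is a product of factors $1-\rho^2$,
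where each $\rho$ is a partial correlation of order at most $|Y|$. It is
positive by (A5), so Lemma~\ref{lem:z} applies.

Since $n-|Y|-3\ge n/2$, the threshold in \eqref{eq:test} satisfies
\[
 \frac{c_n}{2}\le\frac{c_n}{2}\sqrt{\frac{n}{n-|Y|-3}}\le\frac{3c_n}{4}.
\]
By (A1), (A4) and (A5), $z_{ab|Y}=0$ if $Y$ separates $a$ and $b$, and
$|z_{ab|Y}|\ge|\rho_{ab|Y}|\ge c_n$ otherwise. A wrong answer therefore
requires $\bigl||\hat z_{ab|Y}|-|z_{ab|Y}|\bigr|\ge c_n/4$. As
$\cosh t\ge1+t^2/2\ge e^{t^2/4}$ for $0\le t\le1$, this has probability at
most
\[
 \bigl(\cosh(c_n/4)\bigr)^{-n/2}\le\exp(-nc_n^2/128).
\]

The oracle run makes a nonrandom list of tests. By Lemma~\ref{lem:size}, they
all have $|Y|\le q_n$, so at most $p_n^{\,q_n+2}$ of them are distinct. If
\eqref{eq:test} answers all of them correctly, then the sample run agrees with
the oracle run operation by operation. A union bound gives \eqref{eq:finite}.

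Finally, $n\ge2q_n+6$ for all large $n$ by (A3). By (A5), $nc_n^2$ is at least
a positive constant times $n^{1-2d}$, so $\alpha_n\to0$. By (A2), (A3) and
$2d<\beta$, we have $(q_n+2)\log p_n=O(n^{1-\beta}\log n)=o(n^{1-2d})$. The
stated rate now follows from \eqref{eq:finite}.
\end{proof}

\end{document}
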